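\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\bX}{\mathbf X}
\newcommand{\bR}{\mathbf R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hnu}{\widehat\nu}
\newcommand{\hg}{\widehat g}
\DeclareMathOperator{\sign}{sign}

\title{On optimal rates for public and private binary classification with metric space valued predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification in an arbitrary separable metric space, from $n$ labelled observations and $k$ public unlabelled prototypes. Under a generalized Lipschitz condition with modulus $h$ and a margin condition with exponent $\gamma$, Gy\"orfi, Kroll and Walk bounded the excess error probability of the {\sc Proto-NN} classifier by $h(1/k)^{1+\gamma}$ plus an estimation term. This term is $\sqrt{k/n}$ for raw data and $k/\sqrt{n\alpha^2}$ under $\alpha$-local differential privacy with $\alpha\le1$. We modify the classifier so that both estimation terms are raised to the power $1+\gamma$. The new rule keeps the Voronoi partition, pools cells of small probability along a nearest neighbour walk, and remains strongly universally consistent. The exact exponent requires a decision boundary of probability zero. A second rule removes this requirement by using $O(\log n)$ times as many prototypes. A matching lower bound determines the private minimax risk up to constants, jointly in $n$, $k$ and $\alpha\in(0,\infty)$. We also show that the original private rule does not attain it.
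\end{abstract}

\section{Introduction}

Throughout, $(X,Y)$ is a random pair whose predictor $X$ has distribution $\mu$ on the Borel sets of a separable metric space $(\X,\rho)$, and whose label $Y$ is $+1$ or $-1$. A decision $g:\X\to\{\pm1\}$ has error probability $L(g)=\PP\{g(X)\ne Y\}$. With $m(x)=\EE\{Y\mid X=x\}$ and $\sign 0=1$, the minimal error probability $L^*$ is attained by $g^*=\sign m$, and
\begin{equation}\label{excess}
L(g)-L^*=\int\II_{\{g\ne g^*\}}|m|\,d\mu ,
\end{equation}
see Theorem 2.2 in Devroye, Gy\"orfi and Lugosi \cite{DGL}. The raw data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$. The statistician sees either these data or a locally differentially private version of them.

The {\sc Proto-NN} rule of Gy\"orfi and Weiss \cite{GW} takes majority votes in the Voronoi cells of an unlabelled sample, and it is universally consistent in every separable metric space. Gy\"orfi, Kroll and Walk \cite{GKW} proved rates for this rule and for a privatised version. In their bounds the margin condition speeds up the approximation error, but not the estimation error.

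Faster rates are known in two situations. For raw data, the $K$-NN rule and a prototype version of it profit fully from the margin condition \cite{GW}, but neither is universally consistent in general metric spaces. For $\X=\mathbb R^d$, conditions on the design provide cells of sufficient probability. Kerem and Weiss \cite{KW} and Bettinger, Portier and Saumard \cite{BPS} analyse non-private prototype rules in this way. Berrett and Butucea \cite{BB} found the private minimax rate under the strong density assumption, and Cs\'aji et al.\ \cite{CGTW} relaxed that assumption to joint conditions on margin and density. Ma and Yang \cite{MY} added labelled public data in the Euclidean setting. For private data in general metric spaces, we know of no bound better than that of \cite{GKW}.

The obstacle is that random Voronoi cells can have very small probability. We overcome it with an inequality that holds for every $\X$ and $\mu$. The first $r$ cells met by a greedy nearest neighbour walk from $X$ through $k$ prototypes have total mass at most $s$ with probability at most $(ks)^r$ (Lemma \ref{walk}).

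Section \ref{public} defines the resulting rule and gives its rate for raw data (Theorem \ref{t1}). Section \ref{private} treats privatised data. It contains universal consistency (Theorem \ref{t2}), the rates (Theorems \ref{t3} and \ref{t4}) and their minimax optimality (Theorem \ref{t5}). The proofs are collected in Section \ref{proofs}.

\section{Classification from non-private data}\label{public}

Let $X'_1,X'_2,\dots$ be independent copies of $X$, independent of the raw data. The prototypes $\bX'_k=(X'_1,\dots,X'_k)$ generate Voronoi cells $A_1,\dots,A_k$. Distance ties are always resolved in favour of the smaller index. Write
\[
\nu(A)=\int_A m\,d\mu,\qquad
\mu_n(A)=\frac1n\sum_{i=1}^n\II_{\{X_i\in A\}},\qquad
\nu_n(A)=\frac1n\sum_{i=1}^nY_i\II_{\{X_i\in A\}} .
\]
{\sc Proto-NN} gives the cell $A_j$ the label $\sign\nu_n(A_j)$.

Our rule is built from estimates $\hmu,\hnu$ of $\mu,\nu$ and a noise level $\eps$. For raw data these are
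\[
\hmu=\mu_n,\qquad \hnu=\nu_n,\qquad \eps=\sqrt{k/n}.
\]
Let $J_1(x)$ be the index of the prototype nearest to $x$. Given $J_1(x),\dots,J_l(x)$, let $J_{l+1}(x)$ be the index of the prototype nearest to $X'_{J_l(x)}$ among those not yet visited. This is the nearest neighbour tour familiar from the travelling salesman problem \cite{RSL}. Put
\[
U_l(x)=A_{J_1(x)}\cup\dots\cup A_{J_l(x)},\qquad 1\le l\le k,
\]
and
\[
T(x)=\begin{cases}
1,&\text{if }|\hnu(U_1(x))|>\sqrt\eps/k,\\
\min\{l:\hmu(U_l(x))\ge 1/(4k)\},&\text{otherwise},
\end{cases}
\]
where $\min\emptyset=k$. The \emph{pooled} {\sc Proto-NN} rule is
\begin{equation}\label{rule}
\hg_n(x)=\sign\hnu\big(U_{T(x)}(x)\big).
\end{equation}
It is constant on each $A_j$, so it has the same storage and query cost as {\sc Proto-NN}. The two rules can differ only on cells that have both a small estimated mass and an inconclusive vote.

We use the conditions of \cite{GKW}. Let $S_{x,r}$ be the closed ball with centre $x$ and radius $r$.
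\begin{itemize}
\item[(C)] For every $x$, the random variable $\rho(x,X)$ has a continuous distribution function $H_x(r)=\mu(S_{x,r})$.
\item[(L)] (Generalized Lipschitz condition.) For a nondecreasing $h:[0,1]\to[0,\infty)$ with $h(0+)=0$,
\[
|m(x)-m(z)|\le h\big(\mu(S_{x,\rho(x,z)})\big),\qquad x,z\in\X .
\]
\item[(M)] (Margin condition.) For some $\gamma>0$ and $c^*$, we have $\mu\{0<|m|\le t\}\le c^*t^\gamma$ for $0<t\le1$, and hence for all $t>0$.
\end{itemize}
Under these conditions, and for concave $h^{1+\gamma}$, Theorem 1 of \cite{GKW} bounds the expected excess error probability of {\sc Proto-NN} by a multiple of
\begin{equation}\label{old1}
h(1/k)^{1+\gamma}+\sqrt{k/n}.
\end{equation}
In place of concavity we need only polynomial growth: for some $c_h\ge1$ and $\kappa\ge0$,
\begin{equation}\label{growth}
h(s')\le c_h(s'/s)^\kappa h(s),\qquad 0<s\le s'\le1 .
\end{equation}
If $h$ or $h^{1+\gamma}$ is concave, this holds with $c_h=\kappa=1$.

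\begin{theorem}\label{t1}
Assume {\rm (C), (L), (M)}, \eqref{growth} and $\mu\{m=0\}=0$. Then, for all $n,k\ge1$,
\[
\EE\{L(\hg_n)\}-L^*\le C\Big(h(1/k)+\sqrt{k/n}\Big)^{1+\gamma},
\]
where $C$ depends only on $\gamma,c^*,c_h,\kappa$. Without the assumption $\mu\{m=0\}=0$, the bound holds with exponent $1+\gamma-\eta$ for every $\eta\in(0,1)$, and $C$ then also depends on $\eta$.
\end{theorem}

\noindent{\sc Remark 1.}
The first bound has the order conjectured for {\sc Proto-NN} in Remark 1 of \cite{GKW}. We prove it for the pooled rule and make no claim about the conjecture itself. For $h(s)=c_0s^{1/d}$ and $k\asymp n^{d/(d+2)}$ it gives the rate $n^{-(1+\gamma)/(d+2)}$, whereas \eqref{old1} gives $n^{-(1+\gamma)/(d+2+2\gamma)}$. The former is the rate of Audibert and Tsybakov \cite{AT}, and of the $K$-NN rule \cite{GW}. For raw data, the novelty is that a universally consistent rule attains it in every separable metric space, using only the counts in the Voronoi cells.

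\medskip
\noindent{\sc Remark 2.}
The assumption $\mu\{m=0\}=0$ is part of the margin condition in \cite{GW}, but not in \cite{GKW}. Theorem \ref{t4} obtains the exponent $1+\gamma$ without it.

\section{Classification from privatised data}\label{private}

Now the prototypes are public, and the $i$-th data holder releases only a random element $Z_i$. It is drawn from a Markov kernel $Q_i(\cdot\mid X_i,Y_i)$, which may depend on the prototypes and on $Z_1,\dots,Z_{i-1}$. For $0<\alpha<\infty$, the mechanism is \emph{$\alpha$-locally differentially private} ($\alpha$-LDP) if every such kernel satisfies
\[
Q_i(A\mid x,y)\le e^\alpha Q_i(A\mid x',y')\qquad\text{for all }A,\ (x,y),\ (x',y').
\]
Our lower bound covers all these sequentially interactive mechanisms. Our upper bounds use no interaction.

In \cite{GKW}, the $i$-th holder releases $Y_i\II_{\{X_i\in A_j\}}+\sigma_Z\epsilon_{i,j}$ for each $j$. Here the $\epsilon_{i,j}$ are independent centred Laplace variables of variance one, and $\sigma_Z=2\sqrt2/\alpha$. The rule $\widetilde g_n$ labels $A_j$ by the sign of the average of these values over $i$. Theorem 3 and Remark 3 of \cite{GKW} bound its expected excess error probability, for $\alpha\le1$, by a multiple of
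\begin{equation}\label{old2}
h(1/k)^{1+\gamma}+k/\sqrt{n\alpha^2}.
\end{equation}

To cover large $\alpha$ as well, we use the optimized unary encoding of Wang et al.\ \cite{WBLJ}. Let $q=1/(1+e^\alpha)$. The $i$-th holder draws independent bits $\beta_{i,j,y}$, one for each cell $A_j$ and each $y=\pm1$. The bit equals one with probability $1/2$ if $X_i\in A_j$ and $Y_i=y$, and with probability $q$ otherwise. The holder releases
\[
Z_{i,j,y}=\frac{\beta_{i,j,y}-q}{1/2-q}.
\]
A change of $(X_i,Y_i)$ affects the laws of at most two bits. The likelihood ratio is therefore at most $\frac{1/2}{q}\cdot\frac{1-q}{1/2}=e^\alpha$, and the mechanism is $\alpha$-LDP. Define
\begin{equation}\label{est}
\hmu(A_j)=\frac1n\sum_{i=1}^n(Z_{i,j,1}+Z_{i,j,-1}),\qquad
\hnu(A_j)=\frac1n\sum_{i=1}^n(Z_{i,j,1}-Z_{i,j,-1}),
\end{equation}
and extend both additively to unions of cells. Put
\[
\sigma=\frac1{\sinh(\alpha/2)},\qquad
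\eps=\eps_n(k)=\sqrt{\frac kn+\frac{\sigma^2k^2}{n}} .
\]
For $\alpha\le1$, $\eps$ is of order $k/\sqrt{n\alpha^2}$. The private pooled rule is \eqref{rule} with these $\hmu,\hnu,\eps$. For raw data we set $\sigma=0$, which agrees with Section \ref{public}.

\begin{theorem}\label{t2}
Consider raw data, or privatised data with fixed $\alpha$. If $k_n\to\infty$ and $\eps_n(k_n)\to0$, then $L(\hg_n)\to L^*$ almost surely for every distribution of $(X,Y)$.
\end{theorem}

These conditions on $k_n$ are the same as for the unmodified rules in \cite{GW,GKW}. The next theorem improves \eqref{old2}.

\begin{theorem}\label{t3}
Assume {\rm (C), (L), (M)}, \eqref{growth} and $\mu\{m=0\}=0$. For all $n,k\ge1$ and $0<\alpha<\infty$, the private pooled rule satisfies
\[
\EE\{L(\hg_n)\}-L^*\le C\left(h(1/k)+\sqrt{\frac kn}+\frac{k}{\sqrt n\,\sinh(\alpha/2)}\right)^{1+\gamma},
\]
where $C$ depends only on $\gamma,c^*,c_h,\kappa$. Without the assumption $\mu\{m=0\}=0$, the bound holds with exponent $1+\gamma-\eta$ for every $\eta\in(0,1)$, and $C$ then also depends on $\eta$.
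\end{theorem}

With a logarithmic factor more prototypes, both $\mu\{m=0\}=0$ and \eqref{growth} can be dropped at no cost in the rate. We use the standard device of a maximal family of disjoint balls; compare the $r$-gather clustering of Aggarwal et al.\ \cite{Agg}. Let $2\le k\le n$ and $r=\lceil6(3+\gamma)\log n\rceil$, and take $k'=rk+1$ prototypes. Let $O_j$ be the open ball around $X'_j$ whose radius is the distance from $X'_j$ to the $r$-th nearest of the other prototypes. Under (C), all radii are almost surely positive.

Go through $O_1,\dots,O_{k'}$ in order, and keep a ball if it is disjoint from all balls kept earlier. Let $\pi(j)$ be the index of the first kept ball that meets $O_j$. For a kept ball $O_i$, the cell $A^\circ_i$ consists of $O_i$ and of those $x$ outside all kept balls whose nearest prototype $X'_j$ has $\pi(j)=i$. These cells partition $\X$. Form $\hnu$ for this partition, from the raw data or by \eqref{est}, and let $g_n^\circ=\sign\hnu(A_i^\circ)$ on $A_i^\circ$.

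\begin{theorem}\label{t4}
Assume only {\rm (C), (L)} and {\rm (M)}. For raw or privatised data and $2\le k\le n$,
\[
\EE\{L(g^\circ_n)\}-L^*\le C\big(h(2/k)+\eps_n(k)\big)^{1+\gamma},
\]
where $C$ depends only on $\gamma$ and $c^*$.
\end{theorem}

We turn to optimality. Let $\mathcal F(\X)$ be the class of distributions on $\X\times\{\pm1\}$ that satisfy (C), (L), (M) and $\mu\{m=0\}=0$ for given $h,\gamma,c^*$. Define
\[
\mathcal R_{n,k,\alpha}(\X)=\inf\sup_{\mathcal F(\X)}\big(\EE\{L(g)\}-L^*\big).
\]
The infimum is over all $\alpha$-LDP mechanisms and all classifiers $g$ based on $\bX'_k,Z_1,\dots,Z_n$. Put
\[
\Delta_{n,k,\alpha}=\min\Big\{1,\ \min_{1\le l\le k}\big(h(1/l)+\eps_n(l)\big)\Big\}.
\]

\begin{theorem}\label{t5}
Let $h^{\max\{1,\gamma\}}$ be concave, $h(1)>0$ and $c^*\ge5\,(2/\min\{1,h(1)\})^\gamma$. There are $c,C>0$, depending only on $h(1),\gamma,c^*$, such that for all $n,k\ge1$ and $0<\alpha<\infty$,
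\[
c\,\Delta_{n,k,\alpha}^{1+\gamma}\le\mathcal R_{n,k,\alpha}([0,1])\le\sup_{\X}\mathcal R_{n,k,\alpha}(\X)\le C\,\Delta_{n,k,\alpha}^{1+\gamma}.
\]
Here $[0,1]$ carries its usual metric, and the supremum is over separable metric spaces.
\end{theorem}

\noindent{\sc Remark 3.}
The concavity assumption is implied by that of \cite{GKW}. For $h(s)=c_0s^{1/d}$ with $d\ge\max\{1,\gamma\}$, the minimax risk is of order
\[
\min\Big\{1,\ k^{-\frac{1+\gamma}{d}}+n^{-\frac{1+\gamma}{d+2}}+\big(n\sinh^2(\alpha/2)\big)^{-\frac{1+\gamma}{2d+2}}\Big\}.
\]
For $\alpha\le1\le n\alpha^2$, the rate given by \eqref{old2} is thus improved
\[
\text{from}\quad(n\alpha^2)^{-\frac{1+\gamma}{2(d+1+\gamma)}}\quad\text{to}\quad(n\alpha^2)^{-\frac{1+\gamma}{2(d+1)}} .
\]
The latter is the rate obtained in \cite{BB} on $[0,1]^d$ under the strong density assumption. To reach it in our class, an order of $(n\alpha^2)^{d/(2d+2)}$ public prototypes is necessary and sufficient. The non-private rate is recovered exactly when both $k$ and $e^\alpha$ are at least of order $n^{d/(d+2)}$.

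\medskip
\noindent{\sc Remark 4.}
The lower bound also applies to the larger class of \cite{GKW}, in which $\mu\{m=0\}$ is arbitrary. By Theorem \ref{t4}, the optimal rate in $n$ and $\alpha$ is the same for that class. We do not know whether the extra factor $\log n$ in the number of prototypes is needed there.

\medskip
Finally, a change of the rule was unavoidable.

\begin{proposition}\label{p1}
There is an absolute constant $c>0$ with the following property. For all $n\ge1$, $k\ge4$ and $\sigma_Z>0$, there are a compact metric space and a distribution satisfying {\rm (C)}, with $m\equiv1$, such that
\[
\EE\{L(\widetilde g_n)\}-L^*\ge c\min\{1,k\sigma_Z/\sqrt n\}.
\]
\end{proposition}

\noindent{\sc Remark 5.}
The function $m\equiv1$ satisfies (L) for every $h$, and (M) for every $\gamma$ and $c^*\ge1$. In the setting of Theorem \ref{t5}, both terms of \eqref{old2} are therefore sharp for $\widetilde g_n$, in the worst case over spaces and distributions. In particular, no choice of $k$ gives $\widetilde g_n$ the improved rate of Remark 3 uniformly.

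\section{Proofs}\label{proofs}

We use Bernstein's inequality in the following form. If $\Sigma$ is a sum of independent centred variables, bounded in absolute value by $b$ and of total variance at most $v$, then
\begin{equation}\label{bern}
\PP\{\Sigma\ge t\}\le\exp\Big(-\frac{t^2}{2v+2bt/3}\Big),\qquad\text{and hence}\qquad\|\Sigma\|_p\le C_p(\sqrt v+b).
\end{equation}
Constants may change from line to line. Given the raw data and the prototypes, the $Z_{i,j,y}$ are independent. With $\chi=\II_{\{X_i\in A_j,Y_i=y\}}$, direct calculation gives, conditionally,
\begin{equation}\label{mom}
\EE Z_{i,j,y}=\chi,\qquad \operatorname{Var}Z_{i,j,y}=\sigma^2+\chi,\qquad|Z_{i,j,y}-\chi|\le2\sqrt{1+\sigma^2}\le2(1+\sigma).
\end{equation}

\subsection{Proof of Theorems \ref{t1} and \ref{t3}}

Raw and privatised data are treated together. For a union $U$ of cells, put
\[
\zeta(U)=\frac{|\hmu(U)-\mu(U)|+|\hnu(U)-\nu(U)|}{\max\{\mu(U),1/k\}} .
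\]

\begin{lemma}\label{noise}
Fix a finite partition, with any number of cells, and let $U$ be a union of $l\ge1$ of its cells. If $\eps=\eps_n(k)\le1$ and $p\ge2$, then $\|\zeta(U)\|_p\le C_p\sqrt l\,\eps$.
\end{lemma}

\begin{proof}
Let $u=\max\{\mu(U),1/k\}$. Since $\eps\le1$, we have $u\ge1/n$. By \eqref{bern}, the $L_p$ norms of $\mu_n(U)-\mu(U)$ and $\nu_n(U)-\nu(U)$ are at most $C_p\sqrt{u/n}$. In particular, $\|\mu_n(U)\|_p\le C_pu$.

In the private case, condition on the raw data and apply \eqref{bern} to $\hmu(U)-\mu_n(U)$ and $\hnu(U)-\nu_n(U)$. By \eqref{mom} we may take $v=(2l\sigma^2+\mu_n(U))/n$ and $b=2(1+\sigma)/n$. The unconditional $L_p$ norms are then at most $C_p\sqrt{(l\sigma^2+u)/n}$. In both cases the claim follows from
\[
(l\sigma^2+u)/n\le u^2(l\sigma^2k^2+k)/n\le l u^2\eps^2.\qedhere
\]
\end{proof}

Let the test point $X$ be independent of everything else. Write $J_l,U_l,T$ for the values at $X$, and put $U_0=\emptyset$, $W_0=X$ and $W_l=X'_{J_l}$. Let $\bR_r$ be the tuple of the $k-r$ prototypes with indices outside $\{J_1,\dots,J_r\}$, in their original order. Let $V_l$ be the cell of the prototype with index $J_l$ in the Voronoi partition generated by $\bR_{l-1}$. Then
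\begin{equation}\label{incl}
W_{l-1}\in V_l,\qquad A_{J_l}\subset V_l\subset U_l .
\end{equation}
The first relation is the definition of $J_l$. The inclusions hold because deleting the prototypes $J_1,\dots,J_{l-1}$ reassigns only the points of $U_{l-1}$.

The next lemma is the key step. It compares a walk that has met little mass with a fresh test point facing fresh prototypes. It needs no assumption on $\X$ or $\mu$.

\begin{lemma}\label{walk}
For $0\le r<k$, $s>0$ and measurable $F\ge0$,
\[
\EE\big\{\II_{\{\mu(U_r)\le s\}}F(W_r,\bR_r)\big\}\le(ks)^r\,\EE\{F(X,\bX'_{k-r})\}.
\]
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Otherwise fix distinct indices $j_1,\dots,j_r$, and write $X'_{j_0}=X$. Let $V'_l$ be the Voronoi cell of $X'_{j_l}$ after the prototypes $j_1,\dots,j_{l-1}$ have been deleted. By \eqref{incl}, the event $\{(J_1,\dots,J_r)=(j_1,\dots,j_r)\}$ contributes at most
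\[
\EE\Big\{F\big(X'_{j_r},(X'_j)_{j\notin\{j_1,\dots,j_r\}}\big)\prod_{l=1}^r\II_{\{X'_{j_{l-1}}\in V'_l,\ \mu(V'_l)\le s\}}\Big\}
\]
to the left-hand side. The set $V'_l$ does not depend on $X'_{j_0},\dots,X'_{j_{l-1}}$, and the factor $F$ does not depend on $X'_{j_0},\dots,X'_{j_{r-1}}$.

Integrating out $X'_{j_0}$ turns the first indicator into $\mu(V'_1)\II_{\{\mu(V'_1)\le s\}}$, which we bound by $s$. If $r\ge2$, the variable $X'_{j_1}$ now occurs only as the point tested in the second indicator, and integrating it out gives another factor $s$. Continuing up to $X'_{j_{r-1}}$, we bound the contribution by $s^r\EE\{F(X,\bX'_{k-r})\}$. There are at most $k^r$ index sequences.
\end{proof}

For a tuple $\bR$ of prototypes, let $N_{\bR}(x)$ be the one nearest to $x$, and put
\[
\omega(x,\bR)=|m(x)-m(N_{\bR}(x))|,\qquad D(x,\bR)=\omega(x,\bR)+\overline\omega(x,\bR).
\]
Here $\overline\omega(x,\bR)$ is the $\mu$-average of $\omega(\cdot,\bR)$ over the Voronoi cell of $\bR$ containing $x$, with $0/0=0$. Let $\mu_0=\mu\{m=0\}$.

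\begin{lemma}\label{step}
Assume {\rm (C), (L), (M)} and \eqref{growth}. For $p\ge1$, $0\le r<k$, $t\ge h(1/k)$ and $0<u\le t$,
\[
\PP\{|m(X)|\le3t,\ D(X,\bX'_{k-r})>u\}\le C(r+1)^{\kappa(p+\gamma)}(\mu_0+t^\gamma)\Big(\frac{h(1/k)}u\Big)^p,
\]
where $C$ depends only on $p,\gamma,c^*,c_h,\kappa$.
\end{lemma}

\begin{proof}
Write $N,\omega,\overline\omega$ for the values at $(X,\bX'_{k-r})$, and let $\xi=H_X(\rho(X,N))$. By (C), given $X$, the variable $\xi$ is distributed as the minimum of $k-r$ independent uniform variables, as in \cite{GW,GKW}. Hence $\xi$ is independent of $X$. By (L), $\omega\le h(\xi)$.

Let $E_1=\{|m(X)|\le3t\}$ and $E_2=\{|m(N)|\le4t\}$. The event in the lemma is contained in
\[
\big(E_1\cap\{\omega>u/2\}\big)\cup\big(E_2\cap\{\overline\omega>u/2\}\big).
\]
Given the prototypes, $E_2$ depends only on the cell of $X$. Jensen's inequality in each cell therefore gives $\EE\{\overline\omega^p\II_{E_2}\}\le\EE\{\omega^p\II_{E_2}\}$. On $E_1\cup E_2$ we have $|m(X)|\le4t+h(\xi)$. By Markov's inequality, independence and (M), the probability is at most
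\[
2(2/u)^p\,\EE\big\{h(\xi)^p\big(\mu_0+c^*(4t+h(\xi))^\gamma\big)\big\}.
\]
Since $k\le(r+1)(k-r)$, condition \eqref{growth} yields
\[
h(\xi)\le c_h(r+1)^\kappa\big(1+(k-r)\xi\big)^\kappa h(1/k).
\]
It remains to use $\PP\{(k-r)\xi>z\}\le e^{-z}$ and $h(1/k)\le t$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t3}]
Put $\delta=h(1/k)+\eps$. We may assume $\delta\le1$. Define
\begin{gather*}
T^*=\min\{l:\mu(U_l)>1/(2k)\},\qquad D_r=D(W_r,\bR_r),\qquad\zeta_l=\zeta(U_l),\\
B=\sum_{0\le r<T^*}D_r,\qquad\zeta^*=\max_{1\le l\le T^*}\zeta_l .
\end{gather*}
Note that $T^*\le k$, because $U_k=\X$.

\emph{Step 1: the bias.} For $z\in A_{J_i}$,
\[
|m(z)-m(X)|\le|m(z)-m(W_i)|+\sum_{r<i}\omega(W_r,\bR_r).
\]
For $i\le l$, \eqref{incl} gives
\[
\int_{A_{J_i}}|m-m(W_i)|\,d\mu\le\mu(V_i)\,\overline\omega(W_{i-1},\bR_{i-1})\le\mu(U_l)\,\overline\omega(W_{i-1},\bR_{i-1}).
\]
Summing over $i\le l$, we obtain
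\begin{equation}\label{bias}
|\nu(U_l)-m(X)\mu(U_l)|\le B\,\mu(U_l),\qquad l\le T^* .
\end{equation}

\emph{Step 2: a necessary condition for an error.} We claim that
\begin{equation}\label{claim}
\hg_n(X)\ne g^*(X)\ \text{ and }\ \zeta_1\le\sqrt\eps\qquad\Longrightarrow\qquad|m(X)|\le B+8\zeta^* .
\end{equation}
We may suppose $\zeta^*\le1/8$ and $|m(X)|>B$. Then $\hmu(U_{T^*})\ge\frac34\mu(U_{T^*})>1/(4k)$. So the mass threshold in the definition of $T$ is reached, and $T\le T^*$. By \eqref{bias}, $g^*(X)\nu(U_T)\ge(|m(X)|-B)\mu(U_T)$, while $g^*(X)\hnu(U_T)=-|\hnu(U_T)|$. Therefore
\begin{equation}\label{star}
(|m(X)|-B)\mu(U_T)+|\hnu(U_T)|\le\zeta_T\max\{\mu(U_T),1/k\}.
\end{equation}
Suppose that $\mu(U_T)<1/(8k)$. Then $\hmu(U_T)<1/(4k)$, so the first case in the definition of $T$ applies. That is, $T=1$ and $|\hnu(U_1)|>\sqrt\eps/k$. Now \eqref{star} gives $\zeta_1>\sqrt\eps$, a contradiction. Hence $\mu(U_T)\ge1/(8k)$, and \eqref{star} proves \eqref{claim}.

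\emph{Step 3: one level of the margin.} Fix $t\ge\delta$ and consider the event
\[
E_t=\{t<|m(X)|\le2t,\ |m(X)|\le B+8\zeta^*\}.
\]
Put $u_r=t/(2(r+1)(r+2))$, so that $\sum_{r\ge0}u_r=t/2$. On $E_t$ there is an $r<T^*$ with $D_r>u_r$ or $\zeta_{r+1}>t/16$, since otherwise $B+8\zeta^*\le t$. For the smallest such $r$,
\[
|m(W_r)|\le|m(X)|+\sum_{i<r}D_i\le3t .
\]
With $G_r=\{\mu(U_r)\le1/(2k),\ |m(W_r)|\le3t\}$, it follows that
\[
\PP(E_t)\le\sum_{r=0}^{k-1}\Big(\PP\{G_r,\ D_r>u_r\}+\PP\{G_r,\ \zeta_{r+1}>t/16\}\Big).
\]
Let $p\ge2+2\gamma$. Lemma \ref{walk} with $s=1/(2k)$, followed by Lemma \ref{step}, gives
\[
\PP\{G_r,\ D_r>u_r\}\le C\,2^{-r}(r+1)^{\kappa(p+\gamma)+2p}(\mu_0+t^\gamma)(\delta/t)^p .
\]
The event $G_r$ is determined by $X$ and the prototypes. Conditioning on these, and applying Lemma \ref{noise} and then Lemma \ref{walk}, we get
\begin{align*}
\PP\{G_r,\ \zeta_{r+1}>t/16\}&\le C(r+1)^{p/2}(\eps/t)^p\,\PP(G_r)\\
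&\le C(r+1)^{p/2}(\eps/t)^p\,2^{-r}\big(\mu_0+c^*(3t)^\gamma\big).
\end{align*}
Summation over $r$ yields $\PP(E_t)\le C(\mu_0+t^\gamma)(\delta/t)^p$.

\emph{Step 4: summation over the levels.} By Lemma \ref{noise}, $\PP\{\zeta_1>\sqrt\eps\}\le C\eps^{p/2}\le C\delta^{1+\gamma}$. For any $t_0\in[\delta,1]$, relations \eqref{excess} and \eqref{claim} and condition (M) now give
\begin{align*}
\EE\{L(\hg_n)\}-L^*&\le C\delta^{1+\gamma}+c^*t_0^{1+\gamma}+\sum_{i\ge0}2^{i+1}t_0\,\PP(E_{2^it_0})\\
&\le C\big(t_0^{1+\gamma}+\mu_0(\delta/t_0)^p\big).
\end{align*}
If $\mu_0=0$, take $t_0=\delta$ and $p=2+2\gamma$. In general, take $t_0=\delta^{1-\eta/(1+\gamma)}$ and $p=2(1+\gamma)^2/\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
Write $k=k_n$. Let $\overline m_k=\nu(A_j)/\mu(A_j)$ on $A_j$, and let $\Lambda_n=\sum_j|\hnu(A_j)-\nu(A_j)|$. Suppose the label of $A_j$ differs from $\sign\nu(A_j)$. Then either $|\hnu(A_j)|\le\sqrt\eps/k$ or $\sign\hnu(A_j)\ne\sign\nu(A_j)$. In both cases $|\nu(A_j)|\le|\hnu(A_j)-\nu(A_j)|+\sqrt\eps/k$. Hence $L(\hg_n)-L(\sign\overline m_k)\le\Lambda_n+\sqrt\eps$, and by \eqref{excess},
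\[
L(\hg_n)-L^*\le\int|\overline m_k-m|\,d\mu+\Lambda_n+\sqrt\eps .
\]

The integral is handled as in \cite{GW}. For bounded continuous $f$, it is at most
\[
2\int|m-f|\,d\mu+2\int|f(x)-f(N_{\bX'_k}(x))|\,\mu(dx).
\]
By separability, the sequence $(X'_j)$ is almost surely dense in the support of $\mu$, which has full measure. So the second term tends to zero almost surely. The first can be made arbitrarily small by the choice of $f$.

Next, $\Lambda_n$ is the maximum of $\sum_js_j(\hnu(A_j)-\nu(A_j))$ over $s\in\{\pm1\}^k$. Condition on the prototypes. Apply Hoeffding's inequality to the part $\nu_n-\nu$. In the private case, also apply \eqref{bern} to the part $\hnu-\nu_n$, with $v=(2k\sigma^2+1)/n$ and $b=2(1+\sigma)/n$. For $0<t\le1$ this gives
\[
\PP\{\Lambda_n>2t\}\le2^{k+1}e^{-t^2a_n/5},\qquad a_n=\frac{n}{1+k\sigma^2}=\frac k{\eps^2}.
\]
We have $k=o(a_n)$. Moreover, $n\le a_n^2(1+\sigma^2)$ as soon as $\eps\le1$. The probabilities are therefore summable, and $\Lambda_n\to0$ almost surely.
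\end{proof}

\subsection{Proof of Theorem \ref{t4}}

\begin{proof}
Two open balls intersect if and only if they share a point of a fixed countable dense set, so the construction is measurable. We may assume $\eps\le1$.

By (C), $\mu(O_j)$ is distributed as the $r$-th smallest of $rk$ independent uniform variables. Let $\Gamma$ be the event that $1/(2k)\le\mu(O_j)\le2/k$ for all $j$. Chernoff's bounds for binomial variables with means $r/2$ and $2r$ give
\[
\PP(\Gamma^c)\le k'(e^{-r/6}+e^{-r/4}).
\]
The set $E=\{x:H_x(\rho(x,N_{\bX'_{k'}}(x)))>2/k\}$ satisfies $\EE\mu(E)=(1-2/k)^{k'}\le e^{-2r}$.

Work on $\Gamma$. By (L), $|m(z)-m(X'_j)|\le h(2/k)$ for $z\in O_j$. Using a point of $O_j\cap O_{\pi(j)}$, we get $|m(X'_j)-m(X'_{\pi(j)})|\le2h(2/k)$. Thus every $x\in A^\circ_i$ satisfies $|m(x)-m(X'_i)|\le3h(2/k)+2\II_E(x)$, and so
\[
\Big|\frac{\nu(A_i^\circ)}{\mu(A_i^\circ)}-m(x)\Big|\le6h(2/k)+\psi(x),\qquad
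\psi(x)=2\II_E(x)+2\frac{\mu(E\cap A_i^\circ)}{\mu(A_i^\circ)} .
\]
Here $\int\psi\,d\mu=4\mu(E)$. Since $\mu(A_i^\circ)\ge1/(2k)$, the event $g_n^\circ(x)\ne g^*(x)$ implies
\[
|m(x)|\le6h(2/k)+\psi(x)+2\zeta(A^\circ_i)\le\max\{18h(2/k),\,3\psi(x),\,6\zeta(A_i^\circ)\}.
\]
By \eqref{excess}, (M) and Lemma \ref{noise} with $p=2+\gamma$,
\begin{align*}
\EE\{L(g_n^\circ)\}-L^*\le{}&\PP(\Gamma^c)+12e^{-2r}+c^*(18h(2/k))^{1+\gamma}\\
&+\int_{\{m\ne0\}}|m|\min\{1,C(\eps/|m|)^p\}\,d\mu .
\end{align*}
Splitting at the levels $|m|=2^i\eps$, $i\ge0$, and using (M), we bound the integral by $C\eps^{1+\gamma}$. Since $k'\le2rn$, the first two terms are at most
\[
Cnre^{-r/6}\le Cne^{-r/12}\le Cn^{-(1+\gamma)/2}\le C\eps^{1+\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t5}}

The dependence on $n$ and $\alpha$ comes from Assouad's method, as in \cite{AT,BB}. The dependence on $k$ comes from hiding the mass at unknown scales. That part is in the spirit of the packing arguments for private learning of Chaudhuri and Hsu \cite{CH}; see also Alon, Bassily and Moran \cite{ABM} on the need for public data.

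We first record a contraction inequality. Inequalities of this type are due to Duchi, Jordan and Wainwright \cite{DJW} and, with this dependence on $\alpha$, to Asoodeh and Zhang \cite{AZ}.

\begin{lemma}\label{contr}
If $Q$ is an $\alpha$-LDP kernel and $P,P'$ have total variation distance $a$, then $\mathrm{KL}(QP\,\|\,QP')\le8a^2/\sigma^2$.
\end{lemma}

\begin{proof}
Write $P-P'=a(P_+-P_-)$ with probability measures $P_\pm$, and let $f_\pm=dQP_\pm/dQP'$. Almost everywhere, any two of $f_+,f_-,1$ are within a factor $e^\alpha$ of each other. Hence $|f_+-f_-|\le e^\alpha-1$, and
\[
\int|f_+-f_-|\,dQP'=2\int(f_+-f_-)_+\,dQP'\le2(1-e^{-\alpha}).
\]
Thus $\mathrm{KL}\le\chi^2=a^2\int(f_+-f_-)^2\,dQP'\le2a^2(e^\alpha-1)(1-e^{-\alpha})=8a^2/\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Both $h$ and $h^\gamma$ are concave. The upper bound is Theorem \ref{t3}, applied with the first $l$ prototypes for the best $l$.

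For the lower bound, replace $h$ by $h/\max\{1,h(1)\}$. This shrinks the class and changes $\Delta=\Delta_{n,k,\alpha}$ by at most a constant factor. So we may assume $h(1)\le1$. The function $h$ is continuous and subadditive, and both $h(s)/s$ and $h(s)^\gamma/s$ are nonincreasing.

\emph{Step 1: a family of distributions.} For $w\in(0,1]$, put
\[
M=\Big\lfloor\frac{h(w)^\gamma}{w\,h(1)^\gamma}\Big\rfloor .
\]
Then $M\ge1$ and $h(w)^\gamma/2\le Mw\le1$. Call $[(j-1)w,jw)$ the $j$-th block, $1\le j\le M$. Let
\[
\mathcal G=\{0,w/2,w,\dots,Mw\},\qquad\varphi(u)=\tfrac12h(\operatorname{dist}(u,\mathcal G)),\quad u\in[0,1].
\]
The integral of $\varphi$ over a block is $a=2\int_0^{w/4}h(s)\,ds$. By monotonicity and concavity,
\begin{equation}\label{Ma}
wh(w)/16\le a\le wh(w)/2,\qquad Ma\ge h(w)^{1+\gamma}/32 .
\end{equation}
For $\tau\in\{\pm1\}^M$, let $\varphi_\tau$ equal $\tau_j\varphi$ on the left half of block $j$, $-\tau_j\varphi$ on its right half, and $\varphi$ on $[Mw,1]$. Then
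\begin{equation}\label{modulus}
|\varphi_\tau(u)-\varphi_\tau(v)|\le h(|u-v|).
\end{equation}
Indeed, if the two values have opposite signs, a point of $\mathcal G$ lies between $u$ and $v$, so each has absolute value at most $h(|u-v|)/2$. Otherwise \eqref{modulus} follows from subadditivity.

For $t>0$, let $s=\max\{v\in[0,1]:h(v)\le2t\}$ and $s'=\min\{s,w\}$. The Lebesgue measure of $\{\varphi\le t\}$ is at most
\begin{equation}\label{lbmargin}
4Ms'+s\le\frac{4h(s')^\gamma+h(s)^\gamma}{h(1)^\gamma}\le5\Big(\frac{2t}{h(1)}\Big)^\gamma\le c^*t^\gamma .
\end{equation}

Choose a subinterval $I_j=[b_j,b_j+|I_j|)$ of each block. Define the strictly increasing map
\[
\Psi(u)=b_j+\frac{|I_j|}a\int_{(j-1)w}^u\varphi(v)\,dv\quad\text{on block }j,\qquad\Psi(u)=u\quad\text{on }[Mw,1].
\]
Let $X=\Psi(\xi)$ with $\xi$ uniform on $[0,1]$. The distribution function $F$ of $X$ is continuous, so (C) holds, and $F\circ\Psi$ is the identity. Put $m=\varphi_\tau\circ F$. Since $|F(x)-F(z)|\le\mu(S_{x,|x-z|})$, \eqref{modulus} gives (L). Since $m(X)=\varphi_\tau(\xi)$, \eqref{lbmargin} gives (M) and $\mu\{m=0\}=0$. So the distribution belongs to $\mathcal F([0,1])$.

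By the choice of $\Psi$, the measure $|m|\,d\mu$ is uniform on $I_j$ with mass $a$. Up to a null set, $g^*$ equals $\tau_j$ on the left half of $I_j$ and $-\tau_j$ on the right half. For an interval $I$, put
\[
\theta(g,I)=\frac1{|I|}\Big(\int_{\text{left half of }I}g\,dx-\int_{\text{right half of }I}g\,dx\Big)\in[-1,1].
\]
Then \eqref{excess} gives
\begin{equation}\label{haar}
L(g)-L^*\ge\frac a2\sum_{j=1}^M\big(1-\tau_j\theta(g,I_j)\big).
\end{equation}
Now fix a mechanism and a classifier $g$, and let $R$ be its maximal expected excess error probability over $\mathcal F([0,1])$.

\emph{Step 2: if $l\ge1$ and $h(1/l)\le\eps_n(l)$, then $R\ge c\,h(1/l)^{1+\gamma}$.}
Take $w=1/l$ and let $I_j$ be the whole $j$-th block. The law of the prototypes does not depend on $\tau$. Let $\tau,\tau'$ differ only in coordinate $j$. The corresponding laws of $(X,Y)$ have total variation distance $a$. Since $|m|\le h(w)/2\le1/2$ on $I_j$, their Kullback--Leibler divergence is at most
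\[
\int_{I_j}\frac{4m^2}{1-m^2}\,d\mu\le\tfrac43\,wh(w)^2 .
\]
Let $\PP_\tau$ be the law of $(\bX'_k,Z_1,\dots,Z_n)$. The chain rule, the data processing inequality, Lemma \ref{contr} and \eqref{Ma} give
\[
\mathrm{KL}(\PP_\tau\|\PP_{\tau'})\le2nh(w)^2\min\Big\{\frac1l,\frac1{\sigma^2l^2}\Big\}\le\frac{4h(w)^2}{\eps_n(l)^2}\le4 .
\]
We use the inequality $\int\min\{dP,dP'\}\ge\frac12e^{-\mathrm{KL}(P\|P')}$, see Lemma 2.6 in \cite{Tsy}. It yields
\[
\EE_\tau\{1-\tau_j\theta(g,I_j)\}+\EE_{\tau'}\{1+\tau_j\theta(g,I_j)\}\ge e^{-4}.
\]
Averaging \eqref{haar} over $\tau$ gives $R\ge e^{-4}Ma/4$, and \eqref{Ma} completes the step.

\emph{Step 3: $R\ge c\,h(1/k)^{1+\gamma}$.}
Take $w=1/(2k)$ and $\tau=(1,\dots,1)$, and fix an integer $N\ge16e^{2n\alpha}$. Choose the $I_j$ independently at random as follows. Draw $i$ uniformly from $\{0,\dots,N-1\}$, cut block $j$ into $2^i$ equal intervals, and pick one of them uniformly. A given interval $I$ is picked with probability $|I|/(wN)$. The Haar functions of these intervals are orthogonal. For a fixed decision $f$, Bessel's inequality therefore gives $\sum_I|I|\,\theta(f,I)^2\le w$, that is,
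\begin{equation}\label{bessel}
\EE\{\theta(f,I_j)^2\}\le1/N .
\end{equation}

Generate the prototypes as $X'_i=\Psi(\xi'_i)$, with uniform $\xi'_i$ independent of the intervals. Let $E_j$ be the event that none of $\xi'_1,\dots,\xi'_k$ falls into block $j$. Then $\PP(E_j)=(1-w)^k\ge1/2$.

Let $g_0$ be the classifier obtained by running the same procedure with the true prototypes, but with a fixed deterministic data set in place of the raw data. Given $E_j$, the classifier $g_0$ is independent of $I_j$. Given the intervals, the $\xi'_i$ and the raw data, the privacy constraint bounds the law of $(Z_1,\dots,Z_n)$ by $e^{n\alpha}$ times its law under the fixed data set. With \eqref{bessel} we get
\[
\EE\{|\theta(g,I_j)|\II_{E_j}\}\le e^{n\alpha}\,\EE\{|\theta(g_0,I_j)|\II_{E_j}\}\le e^{n\alpha}N^{-1/2}\le1/4 .
\]
Hence $\EE\{1-\theta(g,I_j)\}\ge\EE\{(1-\theta(g,I_j))\II_{E_j}\}\ge1/4$. By \eqref{haar}, $R\ge Ma/8$. The step follows from \eqref{Ma} and $h(w)\ge h(1/k)/2$.

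\emph{Step 4: conclusion.}
Let $l_0$ be the largest $l\in\{1,\dots,k\}$ with $\eps_n(l)\le h(1/l)$, and put $l_0=0$ if there is none. If $l_0=k$, then $\Delta\le2h(1/k)$ and Step 3 applies. Otherwise Step 2 applies with $l=l_0+1$. For $l_0\ge1$ we have $\Delta\le2h(1/l_0)\le4h(1/l)$, and for $l_0=0$ we have $\Delta\le1=h(1/l)/h(1)$. In every case $R\ge c\,\Delta^{1+\gamma}$.
\end{proof}

\subsection{Proof of Proposition \ref{p1}}

\begin{proof}
Put $t=\min\{1,k\sigma_Z/\sqrt n\}$ and $\eta=t/(4k)$. On $[0,1]$, define
\[
\rho(x,z)=\min\{|x-z|,\ f(x)+f(z)\},\qquad f(x)=\eta(1+x).
\]
Since $f$ is positive and $1$-Lipschitz, $\rho$ is a metric, and it induces the usual topology. Let $X$ be uniform and $Y=1$, so that $L^*=0$. Each sphere has at most three points, so (C) holds.

Call the leftmost prototype the hub, and call the cells of the other prototypes small. If $x$ lies in the small cell $A_j$, then $|x-X'_j|<f(x)+f(X'_j)\le4\eta$, because otherwise the hub would be strictly closer to $x$. So every small cell has mass at most $8\eta\le2\sigma_Z/\sqrt n$.

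A point lies in a small cell if its Euclidean distance is less than $2\eta$ from some prototype and at least $2\eta$ from the hub. The expected total mass of the small cells is therefore at least
\[
1-(1-2\eta)^k-4\eta\ge1-e^{-t/2}-t/4\ge t/8 .
\]

Condition on the prototypes, and let $A_j$ be small. By Markov's inequality, $\nu_n(A_j)\le4\sigma_Z/\sqrt n$ with probability at least $1/2$. Independently, $n^{-1/2}\sum_i\epsilon_{i,j}<-4$ with some probability $p_n$. If both events occur, $\widetilde g_n=-1$ on $A_j$. Each $p_n$ is positive, and $p_n$ has a positive limit by the central limit theorem. Hence $\inf_np_n>0$, and $\EE\{L(\widetilde g_n)\}\ge t\inf_np_n/16$.
\end{proof}

\end{document}
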